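# Surrogate Gap Minimization Learns from Noisy Labels Where SAM Fails at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) descends a perturbed loss. GSAM (Zhuang et al., 2022) adds an orthogonal ascent step that reduces the *surrogate gap* between the perturbed and the ordinary loss. Can this step reach a test error that SAM cannot reach by better tuning? We prove that it can, for one-pass logistic regression on a $d$-dimensional Gaussian mixture with noisy labels. Under uniform noise, no schedule of radius, learning rate and weight decay makes SAM asymptotically better than averaging the labeled examples. The ascent step behaves differently: in high dimension it is an expectation-maximization step on the *unlabeled* inputs. As a result, GSAM strictly beats the best-tuned SAM at every flip rate in $(0,1/2)$. At flip rate $(1-\theta)/2$ with $\theta\gtrsim\sqrt{\log d/d}$, GSAM needs $\tilde O(d)$ samples, which is optimal up to logarithms, while SAM needs $\Omega(d/\theta^2)$. Under an explicit input-dependent noise, GSAM approaches the Bayes error with $\tilde O(d)$ samples, while SAM stays near chance for $e^{c\sqrt d}$ steps.

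## 1 Introduction

Many training methods try to improve generalization by favoring parameters whose loss is stable under perturbation. SAM (Foret et al., 2021) replaces the loss $f$ by its maximum $f_p$ over a ball of radius $\rho$. Zhuang et al. (2022) argued that the surrogate gap $h=f_p-f$ should be minimized as well. Their method, GSAM, does so by *increasing* $f$ in a direction orthogonal to the SAM update. In their ImageNet experiments, retuning $\rho$ did not let SAM catch up.

Their theory leaves this observation open. It estimates how much the ascent step lowers a PAC-Bayesian upper bound, which does not order the test errors of two algorithms. There is also a reason to doubt that the algorithms really differ. To first order in $\rho$, the GSAM update is a SAM update of radius $(1+\alpha)\rho$ plus a multiple of the gradient, where $\alpha$ is the ascent coefficient. A real separation therefore requires a lower bound on the error of SAM that holds at every radius.

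We prove such separations for logistic regression on a Gaussian mixture with noisy labels. Label noise is the setting in which SAM shows some of its largest gains (Foret et al., 2021; Baek et al., 2024). The separations come from a property of the surrogate gap that a small-radius expansion does not reveal. On a level set of $f_p$, the gap is essentially a negative log-likelihood of the inputs with their labels removed.

Our contributions are:

- We determine the best asymptotic error of SAM under uniform noise, over all adaptive schedules and even with exact inner maximization (Thm. 3.2). Under input-dependent noise we prove an exponential lower bound (Thm. 3.3).
- We show that the ascent step of unmodified GSAM is an expectation-maximization (EM) step (Lemma 4.1).
- We prove that GSAM, with any fixed $\alpha\in(0,1]$ and $\rho>0$, strictly beats every tuning of SAM (Thm. 5.1).
- We prove that GSAM has nearly optimal sample complexity, which gives nearly quadratic and exponential separations from SAM (Thm. 5.2, Corollary 5.3, Proposition 5.4).

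Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Preliminaries

### 2.1 Notations

- $x=s\Delta e_1+\xi\in\mathbb R^d$: an input. The class $s$ is uniform on $\{\pm1\}$, the noise $\xi\sim N(0,I_d)$ is independent of $s$, and $\Delta>0$ is fixed. The updates are rotation equivariant, so the choice of $e_1$ is only notation.
- $y\in\{\pm1\}$: the observed label. We set $z=yx$ and $b=\mathbb Ez$.
- $v=v_1e_1+v'$: the decomposition of a vector with $v'\perp e_1$.
- $\hat w=w/\|w\|$, with $\hat 0=0$. We write $\cos w=\langle\hat w,e_1\rangle$, and $\tan w=\|w'\|/\langle w,e_1\rangle$ when $\cos w>0$.
- $\mathrm{err}(w)=\Phi(-\Delta\cos w)$: the test error for the class $s$, where $\Phi$ is the normal distribution function. The Bayes error is $\Phi(-\Delta)$.
- *Massart noise*: $\mathbb P(y=s\mid x,s)=(1+\vartheta(x))/2$ with $\theta\le\vartheta(x)\le1$. The noise is *uniform* if $\vartheta\equiv\theta$. Since $\mathbb E[y\mid x]=\vartheta(x)\tanh(\Delta x_1)$, the direction $e_1$ is optimal for predicting $y$ too, and $b_1\ge\theta\Delta$. Under uniform noise $b=\theta\Delta e_1$.
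- $m\le d^{0.9}$: the batch size. Each step uses a fresh i.i.d. batch $Z=[z_1,\dots,z_m]$, so $T$ steps use $n=mT$ samples.
- $f(w)=\frac1m\sum_i\ell(\langle w,z_i\rangle)$: the batch loss, where $\ell(q)=\log(1+e^{-q})$. We write $\sigma(q)=1/(1+e^{-q})$.
- $f_p(w)=\max_{\|\delta\|\le\rho}f(w+\delta)$ and $h=f_p-f$: the perturbed loss and the surrogate gap.

All statements are for sufficiently large $d$. The constants $c,C>0$ depend only on the parameters declared fixed, and may change between occurrences.

### 2.2 SAM and GSAM

Let $g=\nabla f(w_t)$ and $g_p=\nabla f(w_t+\delta)$, where $\delta=\rho g/\|g\|$. Let $g_\perp$ be the component of $g$ orthogonal to $g_p$. With learning rate $\eta$ and weight decay $\lambda$, GSAM is

$$w_{t+1}=(1-\eta\lambda)w_t-\eta\,(g_p-\alpha g_\perp).\tag{1}$$

We run it from $w_0=0$ with constant hyperparameters and $m\ge2$. For $m=1$ we have $g_\perp=0$.

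SAM is (1) with $\alpha=0$. We allow it much more freedom. In a **SAM run**:

- The values $\rho_t,\eta_t,\lambda_t\ge0$ may depend on the entire past and on the data distribution. We require only $\eta_t\lambda_t<1$.
- The perturbation $\delta$ is either $\rho_tg/\|g\|$ or an exact maximizer in the definition of $f_p$. Ties are broken by a measurable rule depending on the margins $Z^\top w_t$ and the Gram matrix $Z^\top Z$.
- The initial point is zero or has any rotation-invariant law, independent of the data.

## 3 The perturbed loss cannot improve on the mean classifier

### 3.1 SAM follows a convex margin loss

The SAM direction is $-g_p=\frac1m\sum_i\omega_iz_i$, with weights $\omega_i=\sigma(-\langle w+\delta,z_i\rangle)$. The shared perturbation couples the weights within a batch. In high dimension this coupling averages out.

**Lemma 3.1.** *Suppose $\vartheta$ is even and depends only on $(x_1,x_2)$. For every $w$, every $\rho\ge0$ and either choice of perturbation, there is a nonincreasing $\phi:\mathbb R\to[0,1]$ with $\phi(0)\ge1/4$ such that, for all unit vectors $v\in\mathrm{span}(e_1,e_2,w)$,*

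$$\mathbb E\langle-g_p,v\rangle=\mathbb E\big[\phi(\langle w,z\rangle)\langle z,v\rangle\big]+O\big(\sqrt{m/d}\big),$$

$$\mathbb E\,\frac1m\sum_i\omega_i=\mathbb E\,\phi(\langle w,z\rangle)+O\big(\sqrt{m/d}\big).$$

*The implied constants depend only on $\Delta$.*

The radius changes the shape of $\phi$ but cannot make it increasing. Examples that contradict the current model therefore receive at least as much weight as examples that agree with it.

### 3.2 No radius helps under uniform noise

**Theorem 3.2.** *Fix $\epsilon>0$. For uniform noise with any $\theta\in[0,1]$ and for every SAM run, with probability at least $1-CTe^{-c\min\{\sqrt d,\,d/m\}}$, all $t\le T$ satisfy*

$$\cos w_t\le\sqrt{\frac{I_t}{1+I_t}}+\epsilon,\qquad I_t=\Delta^2\Big(\theta+C\sqrt{m/d}\Big)^2\,\frac{mt}{d}.$$

For fixed $\theta$ and $n/d$, the bound is asymptotically attained. The *mean classifier* $\sum_{i\le n}z_i\sim N(n\theta\Delta e_1,nI_d)$ has limiting cosine $\sqrt{I/(1+I)}$, where $I=\Delta^2\theta^2n/d$. Its direction is the limit of SAM with $\rho=\lambda=0$ and $w_0=0$ as $\eta\to0$.

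### 3.3 Correcting some labels can stop SAM from learning

Start from uniform noise and restore the true labels in one region:

$$\vartheta(x)=\begin{cases}1&\text{if }|x_1|\le\theta^{1/3}\text{ and }x_1x_2>0,\\ \theta&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 3.3.** *There are $\theta_0,C_0>0$, depending only on $\Delta$, such that the following holds for the noise (2) with any fixed $\theta\in(0,\theta_0]$. For every SAM run, with probability at least $1-CTe^{-c\min\{\sqrt d,\,d/m\}}$,*

$$|\cos w_t|\le C_0\,\theta^{1/3}\qquad\text{for all }t\le T.$$

*The same bound holds at every point where the expected SAM update vanishes, for any $\rho,\lambda\ge0$ and $\eta>0$.*

The last sentence shows that the failure persists at equilibrium with infinite data.

## 4 The ascent step learns from the unlabeled inputs

### 4.1 General idea: the surrogate gap is a marginal likelihood

Consider one example, and put $q=\langle w,z\rangle$ and $R=\rho\|x\|$. Then $f=-q/2+\log(2\cosh(q/2))$ and $f_p=\ell(q-R)=R-q+\ell(R-q)$. Hence

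$$h=\frac12f_p-\log\Big(2\cosh\frac{\langle w,x\rangle}{2}\Big)+\frac R2+\frac12\ell(R-q).\tag{3}$$

Since $\|x\|\approx\sqrt d$, the last term is negligible for bounded $q$ and any fixed $\rho>0$. So on a level set of $f_p$, lowering $h$ means raising $\log\cosh(\langle w,x\rangle/2)$.

This quantity contains no label. Up to a quadratic penalty and a term free of $w$, it is the log-likelihood of $x$ under the mixture $\frac12N(w/2,I)+\frac12N(-w/2,I)$. The orthogonal projection in GSAM removes the term $f_p/2$, which carries the label.

### 4.2 Gradient decomposition yields an EM step

Define

$$M(w)=\mathbb E\big[\tanh(\langle w,x\rangle/2)\,x\big],\qquad\gamma=\frac\alpha2\Big(1-\frac1m\Big),\qquad\beta_d=\sqrt{\frac{m+\log d}{d}}.$$

The vector $M(w)$ is the population EM update of the mean $w/2$ in the mixture above. Note that $\alpha/4\le\gamma\le\alpha/2$.

**Lemma 4.1.** *Fix $\alpha\in(0,1]$ and $\rho>0$, and let the labels have any joint law with $(x,s)$. For every $w$ there is a function of the batch $S(w)=\frac1m\sum_i\omega_i^*z_i$, with $|\omega_i^*|\le3$, such that*

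$$\mathbb ES(w)=\big(1-\gamma\,\mathbb E\tanh(\langle w,z\rangle/2)\big)\,b+\gamma M(w)+O(\beta_d),\tag{4}$$

*in Euclidean norm and uniformly in $w$. If $\|w\|\le W$ for a fixed $W$, then with probability at least $1-d^{-10}$ the GSAM direction $-(g_p-\alpha g_\perp)$ is within $d^{-10}$ of $S(w)$.*

## 5 Generalization of GSAM

### 5.1 GSAM beats the best-tuned SAM at every noise level

**Theorem 5.1.** *Fix $\alpha\in(0,1]$, $\rho>0$, $r>0$ and uniform noise with $\theta\in(0,1)$. Let $n/d\to r$, where $n=mT$. There are $\kappa,\epsilon>0$ such that GSAM with $\eta=\kappa/T$ and $\lambda=0$ has the following property. For every SAM run on at most $n$ samples, with any batch size up to $d^{0.9}$,*

$$\mathbb P\Big(\mathrm{err}\big(w_T^{\mathrm{GSAM}}\big)\le\min_t\mathrm{err}\big(w_t^{\mathrm{SAM}}\big)-\epsilon\Big)\longrightarrow1 .$$

### 5.2 GSAM learns almost as fast as with clean labels

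The next result assumes no noise model. It uses only the vector $b=\mathbb E[yx]$.

**Theorem 5.2.** *Fix $\Delta\ge1$, $\alpha\in(0,1]$ and $\rho>0$. There are $c,C>0$ such that the following holds. Suppose $b_1\ge C\beta_d$ and $\|b'\|\le\alpha\Delta^2/64$. For $\epsilon\in[C\beta_d,1]$, run GSAM with*

$$\lambda=\frac{\gamma(2+\Delta^2)}4,\qquad\eta=\frac{c\,\epsilon^2m}{d\log d}.$$

*With probability at least $1-1/d$, every $t\le d^3$ with $mt\ge C\epsilon^{-2}d\log d\,\log(2+1/b_1)$ satisfies*

$$\cos w_t>0,\qquad\tan w_t\le\frac{60\,\|b'\|}{\alpha\Delta}+\epsilon .$$

We always have $\|b'\|\le1$, so the condition on $b'$ is automatic when $\alpha\Delta^2\ge64$. The strength $b_1$ of the labels enters the sample size only through a logarithm.

**Corollary 5.3.** *Fix $\Delta\ge1$, $\alpha\in(0,1]$, $\rho>0$ and $m\ge2$. The following hold with probability tending to one.*

*(a) Take uniform noise with $\theta\ge C\sqrt{\log d/d}$, and fix a target error in $(\Phi(-\Delta),1/2)$. GSAM reaches it with $O(d\log^2d)$ samples. Every SAM run needs $\Omega(d/\theta^2)$ samples, which can be as large as $\Omega(d^2/\log d)$.*

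*(b) Take the noise (2) with a small fixed $\theta$. GSAM reaches error $\Phi(-\Delta)+O(\theta^{4/3})$ with $O_\theta(d\log d)$ samples. Every SAM run has error at least $1/2-O(\theta^{1/3})$ during its first $e^{c\sqrt d}$ steps.*

The excess error for predicting the noisy label lies between $\theta$ and $1$ times the excess of $\mathrm{err}$. In (b) it is therefore $O(\theta^{4/3})$ for GSAM and $\Omega(\theta)$ for SAM. So GSAM is also better on the training distribution itself.

Both the sample size and the range of $\theta$ in (a) are optimal up to logarithms.

**Proposition 5.4.** *Replace $e_1$ by an unknown uniformly random unit vector, and take uniform noise with $\theta\le1/2$. If $n=o(d+\theta^{-2})$, then every estimator $w$ has expected error tending to $1/2$.*

## 6 Conclusion

Reducing the surrogate gap can achieve test errors that no tuning of SAM achieves. In our model the perturbed loss yields at best a weighted average of the labeled examples, while the ascent step also fits the distribution of the inputs.

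The results concern a linear classifier, one pass over the data, and batches smaller than the dimension. The lower bounds on trajectories do not cover momentum or iterate averaging. The advantage of GSAM relies on the classes being clusters of the input distribution. We do not claim that the same mechanism explains its gains on deep networks.

## A Proofs

### A.1 Standard estimates

Write $q=Z^\top w$, $K=Z^\top Z$ and $p_i=\sigma(-q_i)$, so that $g=-Zp/m$. Let $\mathbb E_t$ denote expectation over the batch at step $t$, given the past.

Whatever the labels are, $Z$ equals, up to column signs, a standard Gaussian matrix plus a matrix of operator norm $\Delta\sqrt m$. With probability at least $1-2e^{-u}$, all singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+\sqrt{2u}$ of $\sqrt d$ (Davidson and Szarek, 2001). Combining this with Gaussian concentration, for a fixed unit vector $v$ and $1\le u\le d$ we have, with probability at least $1-3e^{-u}$,

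$$\|K/d-I\|_{\rm op}\le C\sqrt{(m+u)/d},\qquad\|Z^\top v\|\le C\sqrt{m+u}.\tag{5}$$

Let $S=Z\omega/m$ for any random $\omega\in[-3,3]^m$. Then $\|S\|\le3\|Z\|_{\rm op}/\sqrt m$ and $|\langle S,v\rangle|\le3\|Z^\top v\|/\sqrt m$. Integrating the Gaussian tails gives, for $2\le k\le d$,

$$\|S\|_{L^k}\le C\sqrt{d/m},\qquad\|\langle S,v\rangle\|_{L^k}\le C\sqrt{1+k/m}.\tag{6}$$

Finally, martingale differences $D_j$ in a Euclidean space satisfy, for $k\ge2$ (a special case of Ricard and Xu, 2016),

$$\Big\|\sum_jD_j\Big\|_{L^k}^2\le(k-1)\sum_j\|D_j\|_{L^k}^2.\tag{7}$$

### A.2 Proof of Lemma 3.1

**Step 1: two properties of the weights.** We show that the weights are functions $\omega(q,K)$, defined for all $q\in\mathbb R^m$ and $K\succ0$, such that:

- (M1) $\omega_i$ is nonincreasing in $q_i$.
- (M2) If $q_i=0$ and $K^-$ is the Gram matrix after $z_i$ is replaced by $-z_i$, then $\max\{\omega_i(q,K),\omega_i(q,K^-)\}\ge1/2$.

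For the gradient perturbation,

$$\omega_i=\sigma\Big(-q_i+\rho\,\frac{(Kp)_i}{\sqrt{p^\top Kp}}\Big).\tag{8}$$

The fraction is the $i$-th partial derivative of the convex function $\sqrt{p^\top Kp}$. It is therefore nondecreasing in $p_i$, which gives (M1). Property (M2) follows from $(Kp)_i+(K^-p)_i=2K_{ii}p_i>0$.

For exact maximization, the vector $a=Z^\top\delta$ maximizes $\sum_j\ell(q_j+a_j)$ over $\{a:a^\top K^{-1}a\le\rho^2\}$. The maximum is convex in $q$ and $-\omega$ is a subgradient of it, which gives (M1).

For (M2), note that negating $a_i$ exchanges the feasible sets for $K$ and $K^-$. Suppose both maximizers had a positive $i$-th coordinate. Negating these coordinates and swapping the two vectors would strictly increase the sum of the two objectives, a contradiction. So one maximizer has $a_i\le0$, and there $\omega_i\ge1/2$.

**Step 2: definition of $\phi$.** Let $\pi_0$ be the density of $x$, and let $\chi(x)=\vartheta(x)\tanh(\Delta x_1)$. Since $\chi$ is odd, $z$ has density $\pi_0(1+\chi)$.

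Choose a three-dimensional space containing $e_1,e_2,w$, and write $z_j=u_j+\xi_j$, where $u_j$ is the projection on this space. All the $u_j$ and $\xi_j$ are independent, and each $\xi_j$ is standard Gaussian in dimension $d-3$.

Let $\tilde K$ be the Gram matrix with $z_i$ replaced by $\xi_i$. Let $\phi_i(t)$ be the expectation of $\omega_i(q,\tilde K)$ when $q_i$ is set to $t$. By (M1), $\phi_i$ is nonincreasing. By (M2) and the symmetry of $\xi_i$, we have $\phi_i(0)\ge1/4$. Put $\phi=\frac1m\sum_i\phi_i$.

**Step 3: $K$ and $\tilde K$ have nearly the same law.** Condition on $u_i=u$ and on the other columns, which we write as $U+\Xi$ according to the same decomposition. Put $\zeta=\Xi(\Xi^\top\Xi)^{-1}U^\top u$, with $\zeta=0$ if $m=1$. The $i$-th row of $K$ is

$$\big(\Xi^\top(\xi_i+\zeta),\ \|\xi_i+\zeta\|^2+\varsigma\big),\qquad\varsigma=\|u\|^2-2\langle\xi_i,\zeta\rangle-\|\zeta\|^2,$$

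and that of $\tilde K$ is $(\Xi^\top\xi_i,\|\xi_i\|^2)$.

Given the projection of $\xi_i$ on the range of $\Xi$, the only remaining randomness is an additive $\chi^2_{d-m-2}$ variable in the last entry. Its density is unimodal and at most $C/\sqrt d$. Removing $\varsigma$ therefore costs at most $C\,\mathbb E|\varsigma|/\sqrt d$ in total variation. Removing the Gaussian shift $\zeta$ then costs at most $\|\zeta\|$. Since the distance never exceeds one, it is at most $C(\|\zeta\|+\|u\|^2/\sqrt d)$.

The inverse Wishart formula $\mathbb E(\Xi^\top\Xi)^{-1}=I/(d-m-3)$ gives $\mathbb E[\|\zeta\|^2\mid u]\le C\|u\|^2m/d$. Hence

$$\big|\mathbb E[\omega_i\mid u_i]-\phi_i(\langle w,u_i\rangle)\big|\le C\sqrt{m/d}\,(1+\|u_i\|^2).$$

Multiply by $\langle u_i,v\rangle$ or by $1$, take expectations, and average over $i$. $\square$

### A.3 A barrier lemma for arbitrary schedules

Consider a SAM run with noise as in Lemma 3.1. Let $S_t=-g_p$, let $\phi_t$ be the function from that lemma, and put $B_t=\mathbb E_t\phi_t(\langle w_t,z\rangle)$. No classifier predicts $y$ with error below $\Phi(-\Delta)$, so $B_t\ge\Phi(-\Delta)/4$.

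**Lemma A.1.** *Fix $\epsilon\in(0,1/10]$. Let $v\in\mathrm{span}(e_1,e_2)$ satisfy $\|v\|\le2$, and put $\Psi_t=\langle\hat w_t,v\rangle$. Let $\epsilon\le a_0\le a_1\le\cdots$ be deterministic, and let $T_*\le T$ be a stopping time. Suppose that $\Psi_0\le a_0$, and that whenever $t<T_*$ and $a_t<\Psi_t\le a_t+\epsilon$,*

$$\langle\mathbb E_tS_t,\,v-\Psi_t\hat w_t\rangle+\frac1d\le(1-\epsilon)B_t\sqrt{2a_t(a_{t+1}-a_t)\,d/m}.\tag{9}$$

*Then $\Psi_t\le a_t+\epsilon$ for all $t\le T_*$, except with probability $CTe^{-c\min\{\sqrt d,\,d/m\}}$.*

*Proof.* **Step 1: geometry of one update.** Put $\beta=\sqrt{(m+\sqrt d)/d}$. Let $\mathcal G_t$ be the event that (5) holds with $u=\sqrt d$ in the directions of $v$ and $\hat w_t$. It fails with conditional probability at most $Ce^{-\sqrt d}$.

For $w_t\ne0$, define

$$\varsigma=\frac{\eta_t\sqrt{d/m}}{(1-\eta_t\lambda_t)\|w_t\|},\qquad D=\varsigma\sqrt{m/d}\;S_t,\qquad\varrho=\min\{\|D\|,1\}.$$

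Then $\hat w_{t+1}=(\hat w_t+D)/\|\hat w_t+D\|$. On $\mathcal G_t$,

$$\|D\|^2=\varsigma^2\,\frac{\|\omega\|^2}m\,(1+O(\beta)),\qquad|\langle D,v\rangle|+|\langle D,\hat w_t\rangle|\le C\beta\|D\|.$$

It follows that

$$\Psi_{t+1}\le\frac{\Psi_t}{\sqrt{1+\|D\|^2}}+C_1\beta\varrho.\tag{10}$$

If $w_t=0$, then $|\Psi_{t+1}|\le C\beta$ on $\mathcal G_t$. In both cases, on $\mathcal G_t$,

$$\Psi_t\le a_t\quad\Longrightarrow\quad\Psi_{t+1}\le a_{t+1}+\epsilon/2.\tag{11}$$

Lemma 3.1 and Jensen's inequality also give

$$\mathbb E_t\big[1_{\mathcal G_t}\|\omega\|^2/m\big]\ge B_t^2-C\beta\ge c.\tag{12}$$

In Steps 2 and 3, assume that $t<T_*$ and $a_t<\Psi_t\le a_t+\epsilon$. Let $L$ be a large constant.

**Step 2: large steps, $\varsigma>L\beta$.** We have $1-(1+\|D\|^2)^{-1/2}\ge\varrho^2/4$. On $\mathcal G_t$ we also have $\varrho\ge L\beta\|\omega\|/(2\sqrt m)$. By (10) and $C_1\beta\varrho\le\epsilon\varrho^2/8+2C_1^2\beta^2/\epsilon$,

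$$1_{\mathcal G_t}(\Psi_{t+1}-\Psi_t)\le Y_t:=1_{\mathcal G_t}\,\beta^2\Big(\frac{2C_1^2}\epsilon-\frac{\epsilon L^2\|\omega\|^2}{32m}\Big).$$

By (12), we can fix $L$ so that $\mathbb E_tY_t\le-\beta^2$. Moreover $|Y_t|\le C\beta^2$.

**Step 3: small steps, $\varsigma\le L\beta$.** Put $Y_t=1_{\mathcal G_t}(\Psi_{t+1}-\Psi_t)$. Taylor expansion gives

$$Y_t=1_{\mathcal G_t}\Big(\langle D,v-\Psi_t\hat w_t\rangle-\tfrac12\Psi_t\|D\|^2+O(\beta\varsigma^2)\Big),$$

so $|Y_t|\le C\beta\varsigma$. By (6), inserting $1_{\mathcal G_t}$ changes the inner product in (9) by less than $1/d$. Using (9), (12) and the arithmetic-geometric mean inequality,

$$\begin{aligned}\mathbb E_tY_t&\le(1-\epsilon)\,\varsigma B_t\sqrt{2a_t(a_{t+1}-a_t)}-\tfrac12a_tB_t^2\varsigma^2+C\beta\varsigma^2\\&\le a_{t+1}-a_t-\tfrac\epsilon2a_tB_t^2\varsigma^2+C\beta\varsigma^2\\&\le a_{t+1}-a_t-c\varsigma^2.\end{aligned}$$

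**Step 4: no crossing.** Put $\bar\varsigma=\min\{\varsigma,L\beta\}$. In both cases, $|Y_t|\le C\beta\bar\varsigma$ and $\mathbb E_tY_t\le a_{t+1}-a_t-c\bar\varsigma^2$. By Hoeffding's lemma, for $\Lambda=c'/\beta^2$ with a small constant $c'$,

$$\mathbb E_t\exp\big(\Lambda(Y_t-a_{t+1}+a_t)\big)\le1.$$

Suppose all the events $\mathcal G_t$ hold and the conclusion fails. By (11), there is then a stretch of consecutive steps, each starting in the strip $(a_t,a_t+\epsilon]$, over which $\sum(Y_t-a_{t+1}+a_t)\ge\epsilon/2$. For each starting time, the maximal inequality for nonnegative supermartingales bounds the probability of this by $e^{-\Lambda\epsilon/2}$. A union bound over starting times and over the events $\mathcal G_t^c$ finishes the proof. $\square$

A rotation-invariant $w_0$ satisfies $|\langle\hat w_0,e_j\rangle|\le\epsilon$ for $j=1,2$, except with probability $Ce^{-cd}$. We assume this in the next two proofs.

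### A.4 Proof of Thm. 3.2

We may take $\epsilon\le1/10$. Let $v=e_1$, so that $\Psi_t=\cos w_t$.

**Step 1: the drift.** Under uniform noise, $z=\tau\Delta e_1+\xi$, where $\tau=ys$ has mean $\theta$ and $\xi$ is an independent standard Gaussian vector. The variable $\langle\xi,e_1-\Psi_t\hat w_t\rangle$ is centered and independent of $\langle w_t,z\rangle$. Hence

$$\mathbb E_t\big[\phi_t\,\langle z,e_1-\Psi_t\hat w_t\rangle\big]=\Delta(1-\Psi_t^2)\,\mathbb E_t[\tau\phi_t].$$

If $\Psi_t\ge0$, monotonicity gives $\mathbb E_t[\phi_t\mid\tau=1]\le\mathbb E_t[\phi_t\mid\tau=-1]$. Therefore $\mathbb E_t[\tau\phi_t]\le\theta B_t$.

By Lemma 3.1, as long as $a_t<1-\epsilon$, the left side of (9) is at most $\Delta\theta_+B_t(1-a_t^2)$, where $\theta_+=\theta+C\sqrt{m/d}$.

**Step 2: the barrier.** Define

$$a_0=\epsilon,\qquad a_{t+1}=a_t+j\,\frac{(1-a_t^2)^2}{2a_t},\qquad j=\frac{\Delta^2\theta_+^2m}{(1-\epsilon)^2d}.$$

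Let $T_*$ be the first time that $a_t\ge1-\epsilon$, capped at $T$. Then (9) holds, so $\Psi_t\le a_t+\epsilon$ for $t\le T_*$ with the stated probability.

Let $J(a)=a^2/(1-a^2)$, so that $J'(a)=2a/(1-a^2)^2$. Since $j\to0$, we have $J(a_{t+1})\le J(a_t)+j/(1-\epsilon)$ for $t<T_*$. Thus $J(a_t)\le J(\epsilon)+(1-\epsilon)^{-3}I_t$.

The inverse $J^{-1}(I)=\sqrt{I/(1+I)}$ is subadditive, and $J^{-1}(kI)\le\sqrt k\,J^{-1}(I)$ for $k\ge1$. Hence $a_t\le J^{-1}(I_t)+3\epsilon$, and so $\Psi_t\le J^{-1}(I_t)+4\epsilon$ for $t\le T_*$. For $T_*<t\le T$, this upper bound is at least one. Replacing $\epsilon$ by $\epsilon/4$ proves the theorem. $\square$

### A.5 Proof of Thm. 3.3

Put $\nu=\theta^{1/3}$, $X=\langle\hat w,e_1\rangle$ and $V=\langle\hat w,e_2\rangle$. The constants displayed in this proof depend only on $\Delta$.

**Step 1: the mean update.** Since $z$ has density $\pi_0(1+\chi)$,

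$$\mathbb E[\phi(\langle w,z\rangle)z]=\mathbb E[\phi(\langle w,x\rangle)x]+\mathbb E[\phi(\langle w,x\rangle)\chi(x)x].$$

The first term equals $Ae_1-A_0\hat w$, where $A=\Delta\,\mathbb E[s\phi]$ and $A_0=-\mathbb E[\phi\,\langle\xi,\hat w\rangle]$. We have $|A|\le\Delta$. Monotonicity of $\phi$ gives $AX\le0$ and $A_0\ge0$.

For the second term, write $\chi=\theta\tanh(\Delta x_1)+\chi_1$, where $\chi_1$ is supported on the corrected region. The first summand contributes at most $C\nu^3$ in any direction. The bound $|\chi_1|\le\Delta\nu\,1\{|x_1|\le\nu\}$ shows that $\chi_1$ contributes at most $C\nu^3$ along $e_1$ and at most $C\nu^2$ in any direction.

The function $\chi_1(x)x_2$ is even and nonnegative, and $\phi(q)+\phi(-q)\ge1/4$ for all $q$. So $\mathbb E[\phi\chi_1x_2]\ge\frac18\mathbb E[\chi_1x_2]\ge c\nu^2$.

For small fixed $\nu$ and large $d$, Lemma 3.1 now shows that the projection of $\mathbb E[-g_p]$ on $\mathrm{span}(e_1,e_2,w)$ is

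$$Ae_1-A_0\hat w+R,\qquad|R_1|\le C\nu^3,\quad R_2\ge c\nu^2,\quad\|R\|\le C\nu^2.\tag{13}$$

**Step 2: equilibria.** If $\mathbb E[-g_p]=\lambda w$, then $Ae_1+R=\kappa\hat w$ with $\kappa=A_0+\lambda\|w\|\ge0$. The second coordinate gives $\kappa\ge c\nu^2$. The first gives $\kappa X^2=AX+R_1X\le C\nu^3|X|$. Hence $|X|\le C\nu$.

**Step 3: trajectories.** Let $\epsilon=\nu^2$ and $k=C_2\nu\le1$, where $C_2$ is a large constant. Apply Lemma A.1 with constant barriers to three functionals:

$$-V\ \text{ with }a=\epsilon,\qquad\qquad\pm X-kV\ \text{ with }a=2\epsilon.$$

Let $T_*$ be the first time that one of them exceeds $a+\epsilon$, capped at $T$. Before $T_*$ we have $V\ge-2\epsilon$ and $|X|\le kV+3\epsilon$. By (13), the inner product in (9) equals

$$A(v_1-\Psi X)+\langle R,v\rangle-\Psi\langle R,\hat w\rangle.$$

- If $-V\in(\epsilon,2\epsilon]$, then $|X|\le3\epsilon$. The expression is at most $6\Delta\nu^4-c\nu^2+C\nu^4$.
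- If $\pm X-kV\in(2\epsilon,3\epsilon]$, then $\pm X>0$, so $\pm A\le0$. The first term is $\pm A(1-\Psi|X|)\le0$, and the rest is at most $C\nu^3-cC_2\nu^3+C\nu^4$.

Choose $C_2$ large and then $\nu$ small. Both bounds are then at most $-\nu^3\le-1/d$, so (9) holds. With the stated probability, no functional exceeds $a+\epsilon$ up to and including time $T_*$. Hence $T_*=T$, and $|X|\le k+3\epsilon\le C_0\nu$ throughout. $\square$

### A.6 Proof of Lemma 4.1

**Step 1: definition and mean of $S$.** Put $\psi_i=\tanh(q_i/2)=1-2p_i$. Let $\bar\psi$ and $\bar z$ denote batch averages. Let $\mathcal G$ be the event $\|K/d-I\|_{\rm op}\le C\beta_d$. By (5), it has probability at least $1-d^{-11}$.

Set $\tilde\psi=\psi^\top K\mathbf 1/(\mathbf 1^\top K\mathbf 1)$ on $\mathcal G$, and $\tilde\psi=\bar\psi$ otherwise. On $\mathcal G$,

$$|\tilde\psi-\bar\psi|=\frac{|(\psi-\bar\psi\mathbf 1)^\top(K-dI)\mathbf 1|}{\mathbf 1^\top K\mathbf 1}\le C\beta_d.$$

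Define

$$\omega_i^*=1+\frac\alpha2(\psi_i-\tilde\psi).\tag{14}$$

By (6), replacing $\tilde\psi$ by $\bar\psi$ changes $\mathbb ES$ by $O(\beta_d)$ in every direction, and hence in norm. Since $\tanh$ is odd, $\psi_iz_i=\tanh(\langle w,x_i\rangle/2)\,x_i$. Independence within the batch gives

$$\mathbb E\,\frac1m\sum_i(\psi_i-\bar\psi)z_i=\Big(1-\frac1m\Big)\big(M(w)-b\,\mathbb E\psi_1\big).$$

This proves (4).

**Step 2: the perturbed weights are nearly one.** Let $\|w\|\le W$. The vector $G_i=\sum_{j\ne i}p_jz_j$ is independent of the $i$-th example. So with probability at least $1-d^{-11}$, all $i$ satisfy

$$|q_i|\le C\sqrt{\log d},\qquad|\langle z_i,G_i\rangle|\le C\|G_i\|\sqrt{\log d}.$$

In particular $p_i\ge d^{-0.01}$. On $\mathcal G$ we also have $\|z_i\|^2\ge d/2$ and $\|G_i\|,\|Zp\|\le2\sqrt{md}\le2d^{0.95}$. Therefore

$$\frac{(Kp)_i}{\sqrt{p^\top Kp}}=\frac{p_i\|z_i\|^2+\langle z_i,G_i\rangle}{\|Zp\|}\ge\frac{d^{0.04}}8.$$

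By (8), $1-\omega_i\le\exp(-d^{0.03})$ for all $i$.

**Step 3: the projection.** We have $g=-\bar z/2+Z\psi/(2m)$. If $g_p$ were exactly $-\bar z$, then $g_\perp$ would be $Z(\psi-\tilde\psi\mathbf 1)/(2m)$, and the GSAM direction would be exactly $S$.

On $\mathcal G$ we have $\|\bar z\|\ge1$ and $\|g\|\le2\sqrt d$. By Step 2, $\|g_p+\bar z\|\le2\sqrt d\exp(-d^{0.03})$. The true direction therefore differs from $S$ by at most $Cd\exp(-d^{0.03})\le d^{-10}$. $\square$

### A.7 Proof of Thm. 5.1

Put $X_t=\langle w_t,e_1\rangle$, $Q_t=\|w_t'\|^2$ and $\Gamma=(1-\theta^2)\Delta^2>0$. Stop GSAM when $\|w_t\|$ first exceeds one. By Lemma 4.1, with probability tending to one, every step up to that time equals $\eta S(w_t)+O(d^{-10})$. The implied constants below do not depend on $\kappa\in(0,1]$.

**Step 1: two moments.** The covariance of $z$ is $I+\Gamma e_1e_1^\top$, and $|\tanh u-u|\le|u|^3$. So (4) gives

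$$\mathbb ES(w)=\theta\Delta e_1+\frac\gamma2(I+\Gamma e_1e_1^\top)w+O(\|w\|^3)+o(1).$$

By (14), $\|\omega^*\|^2/m=1+\frac{\alpha^2}{4m}\sum_i(\psi_i-\bar\psi)^2+o(1)$. Together with (5) and (6), this gives

$$\mathbb E\|S(w)'\|^2=\frac dm\big(1+O(\|w\|^2)+o(1)\big).$$

**Step 2: the trajectory.** By (6), the increments of $X_t$ and $Q_t$ produced by $\eta S(w_t)$ have conditional second moments $O(T^{-2})$. Since $T\to\infty$, Doob's inequality shows that their martingale parts are uniformly $o_P(1)$. Thus, uniformly up to the stopping time,

$$X_t=\frac\kappa T\sum_{j<t}\Big[\theta\Delta+\frac\gamma2(1+\Gamma)X_j+O(\|w_j\|^3)\Big]+o_P(1),$$

$$Q_t=\frac\kappa T\sum_{j<t}\Big[\frac\kappa r+\gamma Q_j+O(\|w_j\|^4+\kappa\|w_j\|^2)\Big]+o_P(1).$$

With probability tending to one, the remainders $o_P(1)$ are below $\kappa^4$. The first equation then gives $|X_t|\le C\kappa$. Grönwall's inequality applied to the second gives $Q_t\le C\kappa^2$. So for small $\kappa$ the run is never stopped.

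Substituting these bounds yields $X_t=\kappa\theta\Delta t/T+O(\kappa^2)$ and $Q_t=\kappa^2t/(rT)+O(\kappa^3)$. Substituting once more,

$$X_T=\kappa\theta\Delta\Big(1+\frac{\gamma\kappa}4(1+\Gamma)+O(\kappa^2)\Big),\qquad Q_T=\frac{\kappa^2}r\Big(1+\frac{\gamma\kappa}2+O(\kappa^2)\Big).$$

**Step 3: comparison.** With $I=r\theta^2\Delta^2$, we obtain $X_T>0$ and

$$\frac{X_T^2}{Q_T}=I\Big(1+\frac{\gamma\Gamma}2\kappa+O(\kappa^2)\Big).$$

Since $\gamma\ge\alpha/4$, a small fixed $\kappa$ makes $\cos w_T$ exceed $\sqrt{I/(1+I)}$ by a positive constant. By Thm. 3.2, with probability tending to one, no SAM iterate exceeds that value by more than half this constant. The error is strictly decreasing in the cosine, so the claim follows. $\square$

### A.8 Proof of Thm. 5.2

Put $\kappa=\lambda-\gamma/2=\gamma\Delta^2/4$ and $\epsilon_1=\epsilon/(20\Delta)$. The hypothesis on $b'$ gives $\|b'\|\le\kappa/4$.

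**Step 1: the drift.** Let $X=\langle w,e_1\rangle$ and $G\sim N(0,1)$. For $u\in[0,1]$, define

$$r_u=\frac12\,\mathbb E\,\mathrm{sech}^2\frac{u\Delta X+\|w\|G}2.$$

Gaussian integration by parts gives

$$M(w)=r_1w+\Delta^2X\Big(\int_0^1r_u\,du\Big)e_1.$$

With $Q=\Delta^2X^2+\|w\|^2$, we have $\max\{0,\frac12-\frac Q8\}\le r_u\le\frac12$. By (4),

$$\mathbb ES(w)-\lambda w=a(w)\,b+H_1(w)Xe_1-H_2(w)w'+O(\beta_d),\tag{15}$$

where

$$\tfrac12\le a\le\tfrac32,\qquad\kappa\le H_2\le\lambda,\qquad|H_1|\le\lambda,\qquad H_1\ge\kappa(1-Q).$$

The last bound uses $\Delta\ge1$.

**Step 2: removing the noise.** Define $N_0=0$ and

$$N_{t+1}=(1-\eta)N_t+\eta\big(S(w_t)-\mathbb E_tS(w_t)\big).$$

Apply (6) and (7) with $k=\lceil10\log d\rceil$, followed by Markov's inequality. With probability at least $1-Cd^{-7}$, all $t\le d^3$ satisfy

$$\|N_t\|\le C\sqrt{\frac{\eta d\log d}m}\le\epsilon_1,\qquad|\langle N_t,e_1\rangle|\le C\sqrt{\eta\log d\,\Big(1+\frac{\log d}m\Big)}\le\beta_d,$$

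provided the constant $c$ in $\eta$ is small enough.

Let $\tilde w_t=w_t-N_t$. Whenever the approximation in Lemma 4.1 holds at step $t$,

$$\tilde w_{t+1}=\tilde w_t+\eta\big(\mathbb E_tS(w_t)-\lambda w_t+N_t+O(d^{-10})\big).\tag{16}$$

Since $\|\mathbb ES(w)\|\le C$ for all $w$, this gives $\|\tilde w_{t+1}\|\le(1-\eta\lambda)\|\tilde w_t\|+C\eta$. The iterates thus stay in a fixed ball until the approximation first fails. Applying Lemma 4.1 on that ball, (16) holds for all $t\le d^3$, except with probability $Cd^{-7}$.

Put $\tilde X_t=\langle\tilde w_t,e_1\rangle$. Combine (15) and (16), and take the constant in the conditions $b_1,\epsilon\ge C\beta_d$ large. We obtain

$$\|\tilde w_{t+1}'\|\le(1-\eta\kappa)\|\tilde w_t'\|+\eta\big(\tfrac32\|b'\|+\kappa\epsilon_1\big),\tag{17}$$

$$\tilde X_{t+1}\ge\big(1+\eta H_1(w_t)\big)\tilde X_t+\eta b_1/4.\tag{18}$$

**Step 3: the orthogonal part stays small.** By (17), for all $t\le d^3$,

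$$\|w_t'\|\le\frac{3\|b'\|}{2\kappa}+2\epsilon_1\le\frac12.$$

**Step 4: the signal grows.** By (18), $\tilde X_t\ge0$ for all $t$. Whenever $\tilde X_t\le0.45/\Delta$, we have $|\langle w_t,e_1\rangle|\le1/(2\Delta)$. Then $Q\le3/4$ and $H_1\ge\kappa/4$, so $\tilde X_t+b_1/\kappa$ grows by a factor of at least $1+\eta\kappa/4$ in that step.

Hence $\tilde X_t$ exceeds $0.45/\Delta$ within $C\eta^{-1}\log(2+1/b_1)$ steps. Below this level it increases, and in one step it loses at most a factor $1-\eta\lambda$. So from then on $\tilde X_t\ge0.45(1-\eta\lambda)/\Delta$, and $\langle w_t,e_1\rangle\ge0.4/\Delta$. Therefore

$$\tan w_t\le\frac{15\|b'\|}{\gamma\Delta}+5\Delta\epsilon_1\le\frac{60\|b'\|}{\alpha\Delta}+\epsilon.\qquad\square$$

### A.9 Proof of Corollary 5.3

(a) Here $b_1=\theta\Delta$ and $b'=0$. Thm. 5.2 with a small fixed $\epsilon$ gives the bound for GSAM. The target error requires a fixed positive cosine, so Thm. 3.2 forces $I_t\ge c$ for SAM. Since $\theta\ge\sqrt{m/d}$, this means $mt\ge cd/\theta^2$.

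(b) We have $b_1\ge\theta\Delta$. The estimates in Step 1 of A.5, with $\phi\equiv1$, give $\|b'\|=O(\theta^{2/3})$. Apply Thm. 5.2 with $\epsilon=\theta^{2/3}$, and use $\mathrm{err}(w)-\Phi(-\Delta)\le\Delta\tan^2w$. The bound for SAM is Thm. 3.3. $\square$

### A.10 Proof of Proposition 5.4

Let $u$ be the unknown direction. Passing to subsequences, we may assume that $n=o(d)$ or that $n\theta^2\to0$.

Suppose $n=o(d)$. Even with clean labels, the mutual information between $u$ and the sample is at most $n\Delta^2/2$. For a vector $w$ independent of $u$, the event $|\langle\hat w,u\rangle|\ge\epsilon$ has probability at most $2e^{-d\epsilon^2/2}$. By Fano's inequality, for any estimator it has probability at most

$$\frac{n\Delta^2/2+\log2}{d\epsilon^2/2-\log2}\longrightarrow0.$$

Suppose $n\theta^2\to0$. Replacing $u$ by $-u$ has the same effect on the sample as replacing $\theta$ by $-\theta$. The Kullback-Leibler divergence between the two sample laws is therefore at most $n\theta\log\frac{1+\theta}{1-\theta}\to0$. The errors of any fixed $w$ under $u$ and $-u$ sum to one.

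In both cases the expected error tends to $1/2$. $\square$

## B Related works

**SAM and GSAM.** Zhuang et al. (2022) and Harada and Iiduka (2024) analyze the convergence of GSAM. Andriushchenko and Flammarion (2022) and Wen et al. (2023) study the implicit bias of SAM. Chen et al. (2023) prove an advantage of SAM over SGD for two-layer networks, and Schliserman et al. (2025) construct convex problems on which SAM generalizes poorly. We know of no earlier separation in test error between GSAM and optimally tuned SAM.

Closest to our model is Baek et al. (2024). They observe that per-example SAM on a linear model shifts each logit by $\rho\|x\|$, and that its benefit under label noise saturates as $\rho$ grows. Identity (3) starts from this observation.

**Convex losses and label noise.** Van Rooyen et al. (2015) studied the robustness of the mean classifier. Failures of convex surrogates were shown by Long and Servedio (2010), Awasthi et al. (2015) and Diakonikolas et al. (2019, 2020). The noise (2) follows the idea, used in the last three works, of tilting a convex learner by asymmetric noise. Mai and Liao (2019) optimize over convex losses for empirical risk minimization on Gaussian mixtures. Our lower bounds additionally handle a perturbation shared within a batch and whole trajectories under adaptive schedules.

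The balance between signal and step noise in Lemma A.1 goes back to the variational analysis of online learning by Kinouchi and Caticha (1992). Tracking a few statistics through their drift and martingale parts is standard; see Ben Arous et al. (2021).

**Unlabeled structure.** Daskalakis et al. (2017) analyze EM for two Gaussians, and Frei et al. (2022) analyze self-training in mixture models. Yi et al. (2016) study how flipped labels and cluster structure combine in sparse detection. Han et al. (2020) use gradient ascent on suspect examples as a heuristic against label noise. An estimator designed to cluster the inputs and then vote on the sign also achieves the rate in Corollary 5.3(a). What is new here is that the GSAM update achieves it without modification, and that no tuning of SAM does.
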